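\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Online Optimization with Predictions from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online optimization with hitting costs, movement costs, and a window of $w$ predictions. Lin, Goel, and Wierman proved that Synchronized Fixed Horizon Control (SFHC) is $(1+O(1/w))$-competitive under a growth condition and an approximate triangle inequality. We give a shorter proof of their theorem, with the same algorithm, hypotheses, and constants. We write the movement cost as the diagonal of a symmetric function of two paths and prove one inequality for that function. Applying it once gives the bound for $w\ge2$, and applying it twice gives the bound for $w=1$. The proof covers deterministic SFHC for convex costs and randomized SFHC for non-convex costs. We also recover their extensions to nearly convex costs, with a better constant, and to a semi-adaptive adversary.
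\end{abstract}

\section{Introduction}

In smoothed online optimization, a learner chooses a point $x_t$ in each round. It is charged $f_t(x_t)$ for its position and $c(x_t,x_{t-1})$ for getting there. The model grew out of capacity planning for data centers \cite{LWAT}, where short-term forecasts are usually available, and a basic problem is to quantify how much such forecasts help.

Lin, Goel, and Wierman \cite{LGW} gave a general answer. Suppose that each $f_t$ dominates $\lambda$ times the cost of a round trip to its minimizer, and that $c$ obeys the triangle inequality up to a factor $\eta$. Their main theorem says that, with $w$ predictions, Synchronized Fixed Horizon Control (SFHC) has competitive ratio at most
\begin{equation}\label{eq:rho}
\rho_w=
\begin{cases}
\max\left(1+\dfrac{\eta+\eta^2}{2\lambda},\ \eta^2\right), & w=1,\\[3mm]
1+\dfrac1w\max\left(\dfrac{\eta}{\lambda},\ 2(\eta-1)\right), & w\ge2.
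\end{cases}
\end{equation}
This holds deterministically for convex costs \cite[Theorem 2]{LGW} and in expectation without convexity \cite[Theorem 4]{LGW}. The two lines of \eqref{eq:rho} are proved there by separate calculations, which leads to our question: \emph{is there one estimate from which the whole theorem follows?}

\subsection*{Contributions of this paper}

We show that there is. Let $D(x,y)$ be the average movement cost of the two paths that alternate between the paths $x$ and $y$. Let $v$ be the path of minimizers, and let $H(x)$ be the total hitting cost of $x$. Then
\[
D(v,y)\le \eta\,D(x,y)+\frac{\eta}{2\lambda}H(x)
\]
(Lemma \ref{lem:swap}). The choice $y=x$ settles $w\ge2$, and following it with $y=v$ settles $w=1$.

The original proof is also elementary, and we keep two of its ideas: comparing each subroutine with an offline path that has been moved to the minimizers at the synchronization times, and averaging over the subroutines. What we replace is the analysis of these paths in \cite[Lemmas 1 and 2]{LGW}. For $w\ge2$, that analysis expands the excess cost of each subroutine into sums over its synchronization times, bounds those sums, cancels terms between them, and recombines the results. We average first, which gives an exact identity in $D$, so none of those sums appears. For $w=1$, it starts again with two chains of triangle inequalities and symmetrizes them. Here that case takes one line, because $D$ is already symmetric. In all, six written applications of the triangle inequality become two, and the growth condition is used in one place.

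The extensions in \cite{LGW} also become shorter. For nearly convex costs we need neither the generalized Jensen inequality of \cite{Zlobec} nor bounds on the distances between subroutines, and the loss factor drops from $1+\alpha/\lambda$ to $1+\alpha/(2\lambda)$. Appendix \ref{app:semi} treats the semi-adaptive adversary. Appendix \ref{app:tight} shows that \eqref{eq:rho} is the exact worst-case ratio of randomized SFHC. The main proof uses neither appendix, and its only outside tool is the ordinary Jensen inequality.

\subsection*{Related literature}

Averaging staggered fixed-horizon controllers is due to Lin, Liu, Wierman, and Andrew \cite{LLWA}. SFHC adds the requirement that each horizon end at a minimizer. Under strong convexity and smoothness, predictions can reduce the excess cost exponentially in $w$ \cite{LQL,LHSSQW}, but those assumptions exclude the general setting considered here.

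The closest later work concerns $w=1$. Zhang, Jiang, Lu, and Yang \cite{ZJLY} refine \cite[Lemma 1]{LGW} and obtain better constants in two special cases: polyhedral costs with Euclidean movement, and costs of quadratic growth with squared Euclidean movement. Zhang, He, Jiang, and Lu \cite{ZHJL} add lower bounds in the polyhedral case. He, Yang, Jiang, and Zhang \cite{HYJZ} obtain optimal ratios for convex costs of quadratic growth, using other algorithms. These results do not cover general movement costs or $w\ge2$. The only earlier proof of the full theorem that we know of is the original one.

\section{Problem Formulation}

An instance is given by a starting point $x_0\in\R^d$, hitting costs $f_1,\dots,f_T:\R^d\to\R_{\ge0}$, and a movement cost $c:\R^d\times\R^d\to\R_{\ge0}$, which need not be symmetric. A \emph{path} is a sequence $x=(x_0,x_1,\dots,x_T)$ that begins at the starting point. Its hitting, movement, and total costs are
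\[
H(x)=\sum_{t=1}^T f_t(x_t),\qquad M(x)=\sum_{t=1}^T c(x_t,x_{t-1}),\qquad C(x)=H(x)+M(x).
\]
A learner with $w$ predictions knows the hitting costs through $f_{t+w-1}$ when it acts in round $t$. It is \emph{$\rho$-competitive} if its cost is always at most $\rho\cdot\OPT$, where $\OPT=\inf_x C(x)$.

Let $v_t$ be a global minimizer of $f_t$ and put $v_0=x_0$, so that $v$ is a path. As in \cite{LGW}, the minima that define the algorithm are assumed to be attained, and we disregard the cost of computing them.

\section{What does the theorem assume?}

The conditions and algorithms in this section are those of \cite{LGW}.

\subsection{Sufficient Conditions}

Fix $\lambda>0$ and $\eta\ge1$.\footnote{The convention $\eta\ge1$ is implicit in \cite{LGW}, where the proof of Lemma 1 treats $c(x_0,x_0)$ as zero. If $c(x_0,x_0)=0$, Condition II gives $c(z,x_0)\le\eta c(z,x_0)$ and $c(x_0,z)\le\eta c(x_0,z)$. For $\eta<1$ both costs vanish, so $c\equiv0$ and every subroutine of SFHC is optimal.}
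\begin{description}
\item[Condition I: Order of Growth.] $f_t(z)\ge\lambda\big(c(z,v_t)+c(v_t,z)\big)$ for all $z$ and $1\le t\le T$.
\item[Condition II: Approximate Triangle Inequality.] $c(p,q)\le\eta\big(c(p,z)+c(z,q)\big)$ for all $p,z,q$.
\end{description}

\subsection{Synchronized Fixed Horizon Control}

For $h\in\{0,\dots,w-1\}$, the subroutine SFHC$(h)$ follows a path $x^h$ that minimizes $C$ subject to
\begin{equation}\label{eq:sync}
x_t=v_t\qquad\text{whenever }t\equiv h\pmod w.
\end{equation}
This can be done online. Each term of $C$ involves at most two consecutive times, so the synchronization times cut the problem into independent blocks of at most $w$ rounds, and each block is visible in its first round. Ties are broken by a fixed rule within each block.

\emph{Deterministic SFHC} follows the average path $\bar x=\frac1w\sum_h x^h$. \emph{Randomized SFHC (Version A)} draws $h$ uniformly at the start and follows $x^h$. When $w=1$, both follow $v$.

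\section{Convex hitting costs}

The following is Theorem 2 of \cite{LGW}.

\begin{theorem}\label{thm:convex}
Assume Conditions I and II, and let $c$ and every $f_t$ be convex. Then Deterministic SFHC is $\rho_w$-competitive for every $w\ge1$.
\end{theorem}

We prove it through two lemmas, neither of which uses convexity. For paths $x$ and $y$, define
\[
D(x,y)=\frac12\sum_{t=1}^T\big(c(x_t,y_{t-1})+c(y_t,x_{t-1})\big).
\]
Then $D(x,x)=M(x)$, and $D(x,y)=D(y,x)$ even when $c$ is asymmetric.

\begin{lemma}\label{lem:swap}
Under Conditions I and II, all paths $x,y$ satisfy $D(v,y)\le\eta D(x,y)+\frac{\eta}{2\lambda}H(x)$.
\end{lemma}

\begin{proof}
Route each move into or out of $v_t$ through $x_t$. By Condition II,
\begin{equation}\label{eq:route}
\begin{aligned}
c(v_t,y_{t-1})&\le\eta\,c(x_t,y_{t-1})+\eta\,c(v_t,x_t) &&(1\le t\le T),\\
c(y_{t+1},v_t)&\le\eta\,c(y_{t+1},x_t)+\eta\,c(x_t,v_t) &&(1\le t<T).
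\end{aligned}
\end{equation}
The one remaining term of $2D(v,y)$ is $c(y_1,v_0)=c(y_1,x_0)\le\eta\,c(y_1,x_0)$. Summing and applying Condition I,
\[
2D(v,y)\le2\eta D(x,y)+\eta\sum_{t=1}^T\big(c(v_t,x_t)+c(x_t,v_t)\big)\le2\eta D(x,y)+\frac\eta\lambda H(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:avg}
Under Conditions I and II, $\frac1w\sum_h C(x^h)\le\rho_w\,\OPT$ for every $w\ge1$.
\end{lemma}

\begin{proof}
Take any path $x$, and form $y^h$ from it by replacing $x_t$ with $v_t$ whenever $t\equiv h\pmod w$. The path $y^h$ satisfies \eqref{eq:sync}, and each $v_t$ minimizes $f_t$, so
\begin{equation}\label{eq:compare}
C(x^h)\le C(y^h)\le H(x)+M(y^h).
\end{equation}
If $w\ge2$, then for each $t$ the pair $(y^h_t,y^h_{t-1})$ is $(v_t,x_{t-1})$ for one value of $h$, is $(x_t,v_{t-1})$ for another, and is $(x_t,x_{t-1})$ for the other $w-2$. Hence, by Lemma \ref{lem:swap},
\[
\frac1w\sum_h M(y^h)=\frac{w-2}{w}M(x)+\frac2w D(v,x)\le\Big(1+\frac{2(\eta-1)}{w}\Big)M(x)+\frac{\eta}{\lambda w}H(x).
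\]
If $w=1$, then $y^0=v$. Using Lemma \ref{lem:swap} twice, with $D(x,v)=D(v,x)$,
\[
M(y^0)=D(v,v)\le\eta D(x,v)+\frac{\eta}{2\lambda}H(x)\le\eta^2M(x)+\frac{\eta+\eta^2}{2\lambda}H(x).
\]
In either case \eqref{eq:compare} gives $\frac1w\sum_h C(x^h)\le\rho_w C(x)$, and $x$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Since $C$ is convex, $C(\bar x)\le\frac1w\sum_h C(x^h)\le\rho_w\,\OPT$.
\end{proof}

\section{Non-convex hitting costs}

Convexity entered only in the last line above. We now derive the non-convex results of \cite{LGW}.

\subsection{Deterministic SFHC}

Averaging still works when $C$ is within a constant factor of a convex function. The next statement is Theorem 3 of \cite{LGW}, with the sign convention for $\alpha$ used in their Lemma 3, and with $\alpha/(2\lambda)$ in place of $\alpha/\lambda$.

\begin{theorem}\label{thm:weak}
Let $c(p,q)=\frac12\norm{p-q}_2^2$, so that Condition II holds with $\eta=2$. Assume Condition I, and suppose that every $f_t+\frac\alpha2\norm{\cdot}_2^2$ is convex, where $\alpha\ge0$. Then Deterministic SFHC is $\max(1+\frac3\lambda,4)$-competitive for $w=1$, and is $\big(1+\frac{\alpha}{2\lambda}\big)\big(1+\frac1w\max(\frac2\lambda,2)\big)$-competitive for $w\ge2$.
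\end{theorem}

\begin{proof}
For $w=1$ there is a single subroutine, and Lemma \ref{lem:avg} is the claim. For $w\ge2$, center the convexifying quadratics at the minimizers:
\[
\widetilde C(x)=C(x)+\frac\alpha2\sum_{t=1}^T\norm{x_t-v_t}_2^2.
\]
Recentering adds only an affine function, so $\widetilde C$ is convex. Condition I reads $f_t(z)\ge\lambda\norm{z-v_t}_2^2$, so $C\le\widetilde C\le(1+\frac{\alpha}{2\lambda})C$. By Lemma \ref{lem:avg},
\[
C(\bar x)\le\widetilde C(\bar x)\le\frac1w\sum_h\widetilde C(x^h)\le\Big(1+\frac{\alpha}{2\lambda}\Big)\rho_w\,\OPT.\qedhere
\]
\end{proof}

\subsection{Randomized SFHC}

With a random phase, no convexity is needed. This is Theorem 4 of \cite{LGW}.

\begin{theorem}\label{thm:random}
Assume Conditions I and II. For every $w\ge1$, Randomized SFHC (Version A) has expected cost at most $\rho_w\,\OPT$ against an oblivious adversary.
\end{theorem}

\begin{proof}
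The instance is fixed before $h$ is drawn, so the expected cost is $\frac1w\sum_h C(x^h)$. Apply Lemma \ref{lem:avg}.
\end{proof}

A \emph{semi-adaptive} adversary may watch the learner, but it must build its own path $x$ online. It chooses both $f_t$ and $x_t$ knowing at most the learner's actions through round $t-w$. For this setting and $w\ge4$, \cite{LGW} introduces \emph{Version B}. It draws times $0=t_0<t_1<\cdots$ whose gaps are independent and uniform on the integers in $(w/2,w-1]$. It then follows, block by block, a cheapest path that agrees with $v$ at these times. The following is Theorem 5 of \cite{LGW}; the proof is in Appendix \ref{app:semi}.

\begin{theorem}\label{thm:semi}
Assume Conditions I and II, and let $w\ge4$. Against a semi-adaptive adversary with path $x$, Randomized SFHC (Version B) has expected cost at most
\[
\Big(1+\frac{2}{w-2}\max\Big(\frac\eta\lambda,\,2(\eta-1)\Big)\Big)\,\E\,C(x).
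\]
\end{theorem}

\section{Concluding Remarks}

The two lines of \eqref{eq:rho} have a common explanation. Moving one end of every step to a minimizer multiplies the movement cost by at most $\eta$ and adds at most $\frac{\eta}{2\lambda}H(x)$. With $w\ge2$, a step has one end moved in a $2/w$ fraction of the phases and is untouched in the others. With $w=1$, both ends are always moved.

Appendix \ref{app:tight} shows that this accounting can be exact. A better constant in Theorem \ref{thm:random} therefore requires either further assumptions, as in \cite{ZJLY}, or a different algorithm. We have not determined the best ratio attainable by an arbitrary online algorithm under Conditions I and II.

\appendix

\section{Proof of Theorem \ref{thm:semi}}\label{app:semi}

The plan is that of \cite{LGW}: attach a charge to each round, and show that the adversary must fix the charge before it can tell whether the learner will synchronize in that round.

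Write $R=\{t_0,t_1,\dots\}$, put $M_t=c(x_t,x_{t-1})$ and $M_{T+1}=0$, and define
\[
\delta_t=\frac\eta\lambda f_t(x_t)+(\eta-1)(M_t+M_{t+1})\ge0 .
\]
By \eqref{eq:route} with $y=x$ and Condition I, replacing $x_t$ with $v_t$ raises $C(x)$ by at most $\delta_t$. No two times in $R$ are consecutive, so the replacements at these times affect disjoint terms of $C$. In every realization the learner's path is a cheapest one that agrees with $v$ on $R$, so its cost is at most $C(x)+\sum_{t=1}^T\mathbf 1\{t\in R\}\,\delta_t$. Since $\sum_t\delta_t\le\max(\eta/\lambda,2(\eta-1))\,C(x)$, it suffices to prove that
\begin{equation}\label{eq:hit}
\E\big[\mathbf 1\{t\in R\}\,\delta_t\big]\le\frac{2}{w-2}\,\E\,\delta_t\qquad(1\le t\le T).
\end{equation}

Fix $t$ and any private randomness of the adversary, and let $q$ be the least index with $t_q\ge t+1-w$. Condition on $q$ and $t_0,\dots,t_q$. This determines the learner's actions through round $t_q$. It therefore determines $\delta_t$, which depends only on the actions through round $t+1-w$.

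Every gap is at most $w-1$, so $t_q<t$. Every gap exceeds $w/2$, so $t_{q+2}>t$. Thus $t\in R$ exactly when $t_{q+1}-t_q=t-t_q$. Because $q$ is a stopping time, this gap is still uniform on a set of $\lceil w/2\rceil-1\ge(w-2)/2$ integers. The conditional probability that $t\in R$ is therefore at most $2/(w-2)$, which gives \eqref{eq:hit}. \qed

\section{Tightness of Theorem \ref{thm:random}}\label{app:tight}

\begin{proposition}
For all $\eta\ge1$, $\lambda>0$, and $w\ge1$, the constant $\rho_w$ in Theorem \ref{thm:random} cannot be decreased.
\end{proposition}

\begin{proof}
Take $r,\mu_0\ge0$, not both zero, and set $\mu_{k+1}=\eta(\mu_k+r)$ for $k=0,1$. Partition $\R^d$ into four nonempty classes labeled by $(i,a)\in\{0,1\}^2$, with $x_0$ in class $(0,0)$. Define a symmetric movement cost that equals $0$ within a class, $r$ between $(i,0)$ and $(i,1)$, and $\mu_{a+b}$ between $(0,a)$ and $(1,b)$. Three points in distinct classes have pairwise costs $r,\mu_k,\mu_{k+1}$ for some $k$, and the largest of these is $\eta$ times the sum of the other two. Triples with a repeated class are immediate, so Condition II holds.

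Let $f_t=2\lambda r$ on the two classes with $i\equiv t\pmod2$, and let $f_t=L$ elsewhere. Choose $v_t$ in class $(t\bmod2,1)$. For $L$ large enough, Condition I holds, and neither an optimal path nor a subroutine ever pays $L$. A path that avoids $L$ pays $2\lambda r+\mu_{a_{t-1}+a_t}$ in round $t$, where $a_t$ is its second label. Since $\mu_0\le\mu_1\le\mu_2$, it is cheapest to take $a_t=0$ whenever this is allowed.

Hence $\OPT=T(2\lambda r+\mu_0)$. The expected cost of Randomized SFHC, divided by $T$, tends as $T\to\infty$ to
\[
2\lambda r+\mu_2\quad(w=1),\qquad\qquad 2\lambda r+\mu_0+\frac2w(\mu_1-\mu_0)\quad(w\ge2).
\]
The choices $(r,\mu_0)=(1,0)$ and $(r,\mu_0)=(0,1)$ give the two alternatives of the maximum in each line of \eqref{eq:rho}.

The example does not depend on ties between minimizers. Adding a small $\varepsilon>0$ to $f_t$ away from $v_t$ makes $v_t$ the unique minimizer, preserves Condition I, and changes the cost of each path by at most $\varepsilon T$.
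\end{proof}

These instances are non-convex, so the proposition makes no claim about the tightness of Theorem \ref{thm:convex}.

\end{document}
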